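# Network or Behavior? What the Stable Equilibria of a Behavioral-Feedback SIR Model Determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network behavioral-feedback SIR model, the set of stable equilibrium points depends on both the contact matrix and the behavioral response. We ask what this set reveals about each. We assume an irreducible contact matrix, a local feedback under which incidence increases with the susceptible fraction, and a reproduction number above one. We first show that a rank-1 model with suitable feedback reproduces the set, away from the faces where a subpopulation has no susceptibles, if and only if the contact matrix is *circular*: its nodes can be placed on a circle so that the block from any arc to its complement has rank one. On every other network, the set determines the feedback up to Möbius transformations, on the range where the feedback affects the threshold. If, moreover, immunizing a single subpopulation does not give herd immunity, we characterize all models with the same set and find that within-group contacts can be traded freely against behavior. Under the same condition, the sets for two recovery rates remove this trade-off on every network with at least three nodes.

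## 1 Introduction

The classical SIR model is commonly refined in two ways. Network models divide the population into subpopulations coupled by a contact matrix (Nold 1980, Diekmann et al. 1990). Behavioral models let the infection rate respond to the state of the epidemic (Capasso & Serio 1978). The network behavioral-feedback SIR (NBF-SIR) model of Alutto et al. (2025) does both. Its equilibrium points form a continuum, and the shape of the stable part tells a planner where to steer the epidemic (see also Ellison 2020).

Figure 1 of Alutto et al. (2025) shows this shape for several two-node models. Homophily without feedback gives a convex set, and so does a rank-1 matrix with increasing caution. Predominantly inter-group contacts give a convex complement, and so does a rank-1 matrix with fatigue. This suggests a question: *can behavior imitate network structure exactly, or does the set of stable equilibrium points tell the two apart?*

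The closest results concern constant matrices. Delmas et al. (2024) show that two nonnegative matrices have the same reproduction number for every vaccination strategy exactly when their principal minors agree. Matrices with equal principal minors were studied by Hartfiel & Loewy (1984) and Loewy (1986), and fully characterized by Chatterjee et al. (2024). An unknown feedback adds an arbitrary nonlinear change of each coordinate, which these works do not cover. Möbius changes of coordinates are known to act on principal minors (Holtz & Sturmfels 2007, Al Ahmadieh & Vinzant 2022); the issue is whether other changes can occur. It is also classical that *preferred mixing*, in which the matrix is rank-1 apart from its diagonal, has a threshold condition with one summand per subpopulation (Diekmann et al. 1990).

We prove three results for irreducible contact matrices and the local feedbacks of Definition 1. First, we classify the networks that a rank-1 model can imitate. The imitation holds away from the faces $x_i=0$, and everywhere if all subpopulations are in mutual contact. The class contains every network with at most three nodes, and its only reciprocal members are preferred mixing and stars. Outside it, four equilibrium points refute all rank-1 local models at once.

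Second, outside this class only Möbius changes can occur along the threshold. When immunizing one subpopulation does not give herd immunity, this yields all models with a given set of stable equilibrium points. For almost every contact matrix, they all have rank at least $n-\sqrt n$, where $n\ge4$ is the number of nodes.

Third, under the same condition and for $n\ge3$, two recovery rates determine the relevant part of the feedback and all principal minors of the contact matrix, up to one scale factor per node.

Section 2 sets up the model. Section 3 treats imitation by rank-1 models, Section 4 treats identifiability, and Section 5 concludes.

### 1.1 Notation

We write $\mathbf 1$, $\mathbf 0$ and $e_i$ for the all-one, zero and unit vectors, $[x]$ for the diagonal matrix with diagonal $x$, and $\rho$ for the spectral radius. Vector inequalities are entrywise. The block of $B$ with rows in $K$ and columns in $L$ is $B_{KL}$. A matrix is *complete* if its off-diagonal entries are positive. We write $B\sim C$ if corresponding principal minors agree, that is, if $\det([\xi]-B)=\det([\xi]-C)$ for all $\xi$. A polynomial is *multi-affine* if it has degree at most one in each variable. For Perron–Frobenius theory and M-matrices we refer to Berman & Plemmons (1994, Chapters 2 and 6).

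A *Möbius map* is a nonconstant ratio of two affine functions. The Schwarzian derivative $S\phi=\phi'''/\phi'-\frac32(\phi''/\phi')^2$ vanishes on an interval exactly when $\phi$ is Möbius there, and it satisfies
$$S(\phi\circ\psi)=(S\phi\circ\psi)\,\psi'^2+S\psi .\tag{1}$$

## 2 Model definition

Let $x_i$ and $y_i$ be the susceptible and infected fractions in subpopulation $i=1,\dots,n$, with $n\ge2$. The NBF-SIR model with recovery rate $\gamma>0$ and nonnegative $\mathcal C^1$ interaction matrix $A$ is
$$\dot x=-[x]A(x,y)y,\qquad \dot y=[x]A(x,y)y-\gamma y .$$
Its equilibrium points are the states $(x,\mathbf 0)$. They are stable if $\rho([x]A(x,\mathbf 0))<\gamma$ and unstable if $\rho([x]A(x,\mathbf 0))>\gamma$ (Alutto et al. 2025, Proposition 1 and Theorem 1).

**Definition 1.** A *local model* $M=(B,g)$ is an NBF-SIR model with
$$A_{ij}(x,\mathbf 0)=g_i(x_i)B_{ij},$$
where the contact matrix $B$ is nonnegative and irreducible, each $g_i:[0,1]\to(0,\infty)$ is $\mathcal C^1$, and $G_i(s)=sg_i(s)$ is strictly increasing. The model is *rank-1* if $B$ has rank one.

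**Remark 1.** The dependence of $A$ on $y$ is unrestricted. The definition covers the models in Theorem 2 and Figure 1 of Alutto et al. (2025).

Put $\lambda(x)=\rho([G(x)]B)$ and assume throughout that $\lambda(\mathbf 1)>\gamma$. The *stability region* and the *threshold surface* are
$$\mathcal D_\gamma(M)=\{x\in[0,1]^n:\lambda(x)<\gamma\},\qquad \Sigma=\{x\in(0,1)^n:\lambda(x)=\gamma\}.$$
Thus $\mathcal D_\gamma(M)\times\{\mathbf 0\}$ is the set $\mathcal S^{**}$ of Alutto et al. (2025). Let $I_i$ be the projection of $\Sigma$ on the $i$-th axis.

Let $W$ be $B$ with its diagonal set to zero. We use the coordinates $\xi=T(x)$ given by the strictly decreasing functions
$$T_i(s)=\frac{\gamma}{G_i(s)}-B_{ii},\qquad 0<s\le1 .$$
For $\xi\in\mathbb R^n$, let $\mu(\xi)$ be the dominant eigenvalue of the Metzler matrix $W-[\xi]$. Define
$$Z=\{\xi:\mu(\xi)=0\},\qquad P(\xi)=\det([\xi]-W),\qquad \Delta_{jk}=P_jP_k-PP_{jk}\quad(j\ne k),$$
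where subscripts on $P$ denote partial derivatives. The $\Delta_{jk}$ are the Rayleigh differences of $P$, a standard tool for principal minors (Al Ahmadieh & Vinzant 2022). Objects attached to a second model $\tilde M$ on the same nodes carry a tilde.

**Proposition 1.** *For every local model, the following hold.*

(i) *For $s>\mathbf 0$, the number $\rho([s]B)-\gamma$ has the sign of $\mu(\xi)$, where $\xi_i=\gamma/s_i-B_{ii}$. The set $\Sigma$ is the boundary of $\mathcal D_\gamma(M)$ in $(0,1)^n$, and $T(\Sigma)$ is nonempty and relatively open in $Z$.*

(ii) *$I_i$ is the open interval $\{s\in(0,1):\ T_i(s)>0,\ \lambda(se_i+\mathbf 1-e_i)>\gamma\}$.*

(iii) *A point $x$ lies in $\mathcal D_\gamma(M)$ if and only if all principal minors of $[T(x)]-W$ indexed by subsets of the support of $x$ are positive.*

(iv) *Near $Z$, the functions $P$ and $-\mu$ have the same sign. On $Z$, every $P_i$ is positive. Hence $Z$ is an analytic hypersurface on which any $n-1$ of the $\xi_i$ are local coordinates.*

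(v) *A multi-affine polynomial that vanishes on a nonempty relatively open subset of $Z$ is a constant multiple of $P$.*

(vi) *The polynomial $\Delta_{jk}$ does not involve $\xi_j$ or $\xi_k$, has degree at most two in every other variable, and equals $P_jP_k>0$ on $Z$.*

*Proof.* The proof is in Appendix A. ∎

## 3 Imitation by rank-1 models

For a rank-1 model, $\lambda(x)=\sum_iB_{ii}G_i(x_i)$. We therefore need to know when herd immunity is decided by a sum of one-variable functions.

**Definition 2.** An irreducible matrix $B$ is *circular* if the nodes can be placed on a circle so that $B_{KK^c}$ has rank one for every arc $K$, that is, for every nonempty proper set of consecutive nodes.

Every irreducible matrix with $n\le3$ is circular. So are preferred-mixing matrices, stars and directed rings, with any diagonal.

A set $\mathcal D$ has the *exchange property* in a box $U$ if the following holds for all $x,x'\in\mathcal D\cap U$ and $i\neq j$: after $(x_i,x_j)$ and $(x_i',x_j')$ are swapped, at least one of the two resulting points lies in $\mathcal D$.

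**Theorem 1.** *For a local model $M=(B,g)$ with $\lambda(\mathbf 1)>\gamma$, the following are equivalent.*

(i) *$B$ is circular.*

(ii) *For every $\varepsilon\in(0,1)$, there is a rank-1 local model $\tilde M$ such that $\mathcal D_\gamma(\tilde M)$ and $\mathcal D_\gamma(M)$ agree on $[\varepsilon,1]^n$.*

(iii) *$\mathcal D_\gamma(M)$ has the exchange property in some open box $U\subseteq(0,1)^n$ that meets $\Sigma$.*

*If $B$ is complete and circular, then (ii) also holds with $\varepsilon=0$.*

The proof uses four lemmas. The first describes complete circular matrices. For $\theta>0$ and $\tau\ge0$, let
$$H(\tau)=\int_0^1\frac{\theta^w}{\tau+\theta^w}\,\mathrm dw .$$
This equals $\log_\theta\frac{\tau+\theta}{\tau+1}$ if $\theta\ne1$ and $1/(1+\tau)$ if $\theta=1$. Extend $H$ to $\tau<0$ by its tangent line at $0$. Then $H$ is positive, $\mathcal C^1$ and strictly decreasing, with $H(0)=1$.

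**Lemma 1.** *A complete matrix $B$ is circular if and only if, after relabeling, there are $a,b>\mathbf 0$ and $\theta>0$ such that*
$$B_{jk}=\theta a_jb_k\quad(j<k),\qquad B_{jk}=a_jb_k\quad(j>k).\tag{2}$$
*In that case, $\mu(\xi)<0$ if and only if $\sum_iH\big(\xi_i/(a_ib_i)\big)<1$.*

*Proof.* Assume (2) and let $K=\{p,\dots,q\}$. For $j\in K$ and $k\notin K$, whether $j<k$ depends only on $k$. So $B_{KK^c}$ and $B_{K^cK}$ have rank one. Every arc is such a set or the complement of one, so $B$ is circular.

Conversely, let $B$ be circular in the order $1,\dots,n$. For $n=2$, (2) holds with $\theta=1$. For $n\ge3$, put $r_{jk}=B_{jn}B_{nk}/B_{jk}$ for distinct $j,k<n$. If $j<k$, the arc $\{n,1,\dots,j\}$ gives $r_{jk}=r_{j,n-1}$, and the arc $\{1,\dots,n-2\}$ gives $r_{j,n-1}=r_{1,n-1}$. If $j>k$, the arcs $\{j,\dots,n\}$ and $\{2,\dots,n-1\}$ give $r_{jk}=r_{j1}=r_{n-1,1}$. Thus there are $\alpha,\beta>0$ with
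$$r_{jk}=\alpha\quad(j<k),\qquad r_{jk}=\beta\quad(j>k).\tag{3}$$
This gives (2) with $\theta=\beta/\alpha$, $a_n=\beta$, $b_n=1/\theta$, and $a_j=B_{jn}$, $b_j=B_{nj}/\beta$ for $j<n$.

For the last claim, both conditions fail if some $\xi_i\le0$, so let $\tau_i=\xi_i/(a_ib_i)>0$. Let $C$ be the leading $k\times k$ block of $[a]^{-1}([\xi]-W)[b]^{-1}$. The determinant of $C+z\mathbf 1\mathbf 1^T$ is affine in $z$, and this matrix is triangular for $z=1$ and for $z=\theta$. Therefore
$$\det C=\frac{\theta-\theta^{\sigma_k}}{\theta-1}\prod_{i\le k}(\tau_i+1),\qquad \sigma_k=\sum_{i\le k}H(\tau_i),$$
where, by continuity, the fraction is $1-\sigma_k$ if $\theta=1$. So $\det C$ has the sign of $1-\sigma_k$. By the M-matrix criterion, $\mu(\xi)<0$ exactly when all these minors are positive, that is, when $\sigma_n<1$. ∎

The second lemma reduces the general case to the complete one. The device of passing to an inverse is due to Hartfiel & Loewy (1984).

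**Lemma 2.** *Let $\mu(\xi^0)<0$ and $\Gamma=([\xi^0]-W)^{-1}$. Then $\Gamma$ has positive entries, and $\Gamma_{KK^c}$ has the same rank as $B_{KK^c}$ for every $K$. For $\xi<\xi^0$, the number $\mu(\xi)$ has the sign of $\mu_\Gamma(\eta)$, where $\mu_\Gamma$ is the function $\mu$ built from $\Gamma$ in place of $B$ and*
$$\eta_i=\frac1{\xi_i^0-\xi_i}-\Gamma_{ii}.\tag{4}$$

*Proof.* The matrix $N=[\xi^0]-W$ is an irreducible nonsingular M-matrix. Hence $\Gamma$ is positive, and all principal minors of $N$ and $\Gamma$ are positive. The claim on ranks follows from $N_{KK}\Gamma_{KK^c}=W_{KK^c}\Gamma_{K^cK^c}$.

Let $r=\rho([\xi^0-\xi]\Gamma)$, and choose $u>\mathbf 0$ with $\Gamma[\xi^0-\xi]u=ru$. Then
$$(W-[\xi])u=(1-1/r)[\xi^0-\xi]u .$$
Multiplying by a positive left eigenvector of $W-[\xi]$ shows that $\mu(\xi)$ has the sign of $r-1$. Now apply the first claim of Proposition 1(i) to $\Gamma$, with $\gamma=1$. ∎

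Since $\mu(\xi+c\mathbf 1)=\mu(\xi)-c$, the vector $\xi^0$ can be taken above any given vector.

Call $Z$ *separable* at $\xi^*\in Z$ if there are positive analytic functions $q_i$, defined near $\xi_i^*$, such that
$$q_1(\xi_1)P_1(\xi)=\dots=q_n(\xi_n)P_n(\xi)\qquad\text{for }\xi\in Z\text{ near }\xi^*.\tag{5}$$
Equivalently, $Z$ is locally a level set of $\sum_i\int^{\xi_i}\mathrm ds/q_i(s)$.

**Lemma 3.** *Let $n\ge3$ and let $Z$ be separable at $\xi^*$. Then each $q_i$ is a polynomial of degree at most two. For distinct $i,j,k$, we have $\Delta_{jk}=q_i(\xi_i)R$, where $R$ is a nonzero polynomial not involving $\xi_i,\xi_j,\xi_k$.*

*Proof.* By (5) and Proposition 1(vi), $\Delta_{jk}/q_i=\Delta_{ik}/q_j$ on $Z$ near $\xi^*$. Neither side involves $\xi_k$, and the other variables are local coordinates on $Z$. The identity therefore holds in a full neighborhood of $\xi^*$. Its right side does not involve $\xi_i$, so neither does its left side. Take $R=\Delta_{jk}|_{\xi_i=\xi_i^*}/q_i(\xi_i^*)$, which is positive at $\xi^*$. The claim on $q_i$ follows from Proposition 1(vi). ∎

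**Lemma 4.** *If $Z$ is separable at some point, then $B$ is circular.*

*Proof.* We may assume $n\ge4$. For $\xi^0$ above the point, the coordinatewise change (4) preserves separability. By Lemma 2, we may therefore assume that $B$ is complete.

Fix distinct $i,j,k$. The coefficient of $\prod_{l\ne i,j,k}\xi_l^2$ in $\Delta_{jk}$ is the Rayleigh difference of the principal minor of $[\xi]-W$ on $\{i,j,k\}$. By direct expansion, it equals
$$(W_{jk}\xi_i+W_{ji}W_{ik})(W_{kj}\xi_i+W_{ki}W_{ij}).$$
By Lemma 3, it is a multiple of $q_i$. Put $r^i_{jk}=W_{ji}W_{ik}/W_{jk}$. Then the unordered pair $\{r^i_{jk},r^i_{kj}\}$ does not depend on $j,k$. Write it as $\{\alpha_i,\beta_i\}$ with $\alpha_i\le\beta_i$. We have
$$\frac{r^i_{jk}}{r^i_{kj}}=\frac{W_{ik}W_{kj}W_{ji}}{W_{ij}W_{jk}W_{ki}},$$
which is the ratio of the weights of the two orientations of the triangle $\{i,j,k\}$. Any two nodes lie in a common triangle, so $\theta=\beta_i/\alpha_i$ does not depend on $i$. Every triangle thus has ratio $\theta^{\pm1}$.

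If $\theta=1$, then (3) holds. If $\theta>1$, define a tournament on $\{1,\dots,n-1\}$ by drawing $j\to k$ when $r^n_{jk}=\alpha_n$. Since $W_{jk}=W_{jn}W_{nk}/r^n_{jk}$, a directed triangle in this tournament would have ratio $\theta^{\pm3}$, which is impossible. The tournament is therefore transitive, and (3) holds after relabeling. As in Lemma 1, (3) gives (2), so $B$ is circular. ∎

*Proof of Theorem 1.* (i)⇒(ii). First let $B$ be complete, and write it as in (2). Take $\tilde B=\mathbf 1\mathbf 1^T$, $\tilde G_i(0)=0$, and $\tilde G_i=\gamma H(T_i/(a_ib_i))$ on $(0,1]$. Where $T_i\ge0$, and in particular near $0$, this means
$$\tilde g_i=g_i\int_0^1\frac{\gamma a_ib_i\theta^w}{\gamma+(a_ib_i\theta^w-B_{ii})G_i}\,\mathrm dw .\tag{6}$$
So $\tilde g_i$ is positive and $\mathcal C^1$ on $[0,1]$, and $\tilde M$ is a local model. By Lemma 1 and Proposition 1(i), the two regions agree on $(0,1]^n$. Principal submatrices of $B$ retain the form (2), so the same computation on the support of $x$ gives agreement on the remaining faces.

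For a general circular $B$, apply Lemma 2 with $\xi^0>T(\varepsilon\mathbf 1)$. Then $\Gamma$ is complete and circular; let $a,b,\theta$ be its parameters. On $[\varepsilon,1]$, put $\tilde G_i(s)=\gamma H(\eta_i/(a_ib_i))$, with $\eta_i$ given by (4) at $\xi_i=T_i(s)$. This function is positive, $\mathcal C^1$ and strictly increasing. Extend it to a strictly increasing $\mathcal C^1$ function on $[0,1]$ that is proportional to $s$ near $0$. Lemmas 1 and 2 give (ii) with $\tilde B=\mathbf 1\mathbf 1^T$.

(ii)⇒(iii). Take $U=(\varepsilon,1)^n$ with $\varepsilon$ small. A swap leaves $\tilde\lambda(x)+\tilde\lambda(x')$ unchanged. This sum is less than $2\gamma$, so one of the new points lies in the region.

(iii)⇒(i). We may assume $n\ge4$. We use the classical separability argument of utility theory (Leontief 1947, Debreu 1960). Let $\xi,\xi'\in Z\cap T(U)$ agree in the coordinates $i$ and $j$, and suppose that $P_i/P_j$ differs at the two points. Then some $w$ supported on $\{i,j\}$ satisfies
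$$\nabla P(\xi)^Tw>0>\nabla P(\xi')^Tw .$$
For small $\delta>0$, Proposition 1(iv) gives $\mu<0$ at $\xi+\delta w$ and $\xi'-\delta w$. It gives $\mu>0$ at the swapped points $\xi-\delta w$ and $\xi'+\delta w$. This contradicts (iii).

Fix $\xi^*\in Z\cap T(U)$. We have shown that $\log(P_i/P_j)=F_{ij}(\xi_i,\xi_j)$ on $Z$ near $\xi^*$, and $F_{ij}$ is analytic. Since $n\ge4$, any three coordinates vary freely on $Z$, so $F_{ij}=F_{ik}-F_{jk}$ identically near $\xi^*$. Thus $\partial F_{ij}/\partial\xi_i=\partial F_{ik}/\partial\xi_i$ depends only on $\xi_i$ and not on $j$. Let $\ell_i$ be its primitive with $\ell_i(\xi_i^*)=\log P_i(\xi^*)$. Then $F_{ij}=\ell_i-\ell_j$, which is (5) with $q_i=e^{-\ell_i}$. Lemma 4 completes the proof. ∎

Contacts are *reciprocal* if $[p]B$ is symmetric for some $p>\mathbf 0$.

**Corollary 1.** *A reciprocal irreducible contact matrix is circular if and only if its graph without loops is a star, or $B_{ij}=a_ib_j$ for all $i\ne j$ and some $a,b>\mathbf 0$.*

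*Proof.* In both cases every block $B_{KK^c}$ has rank one. Conversely, let $B$ be circular, with $n\ge3$. Reciprocity gives the two orientations of a triangle equal weights, so $\theta=1$ whenever (2) holds. This settles the complete case, and it also applies to the reciprocal matrix $\Gamma$. By Lemma 2, all blocks $B_{KK^c}$ then have rank one, so $B_{ik}B_{jl}=B_{il}B_{jk}$ for distinct $i,j,k,l$.

Hence the endpoints of any two disjoint links form a clique. If there is such a pair of links, every neighbor of a maximal clique containing it is linked to the whole clique, so the graph is complete. A connected graph without two disjoint links is a star or a triangle. ∎

**Example 1.** Let $\gamma=1$ and $g\equiv\mathbf 1$. Figures 1(c) and 1(d) of Alutto et al. (2025) use the matrices $\left(\begin{smallmatrix}3&2\\1&2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&2\\3&2\end{smallmatrix}\right)$. By (6), their stability regions are, respectively,
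$$\frac{2x_1}{1-x_1}+\frac{x_2}{1-x_2}<1\qquad\text{and}\qquad\frac{2x_1}{1+x_1}+\frac{3x_2}{1+x_2}<1 .$$
So the first is exactly the region of a rank-1 model with increasing caution, and the second that of a rank-1 model with fatigue.

**Example 2.** Let $B$ be the adjacency matrix of the path $1-2-3-4$, with $g\equiv\mathbf 1$ and $\gamma<1$. The points $(1,0,1,0)$ and $(0,1,0,1)$ have $\lambda=0$. Swapping their second and third coordinates gives $(1,1,0,0)$ and $(0,0,1,1)$, which have $\lambda=1$. No rank-1 local model classifies these four points correctly, even if its feedback is allowed to be non-monotone. By Theorem 1, every non-circular network has such a quadruple arbitrarily close to every point of $\Sigma$.

**Remark 2.** For incomplete networks, $\varepsilon=0$ may be impossible. Take a three-node star with center $1$, $g\equiv\mathbf 1$, $B_{22}=2\gamma$ and $B_{33}=0$. On the face $x_1=0$, the region is $\{x_2<1/2\}$. A rank-1 imitation would need $\tilde\lambda(0,\frac12,0)=\tilde\lambda(0,\frac12,1)=\gamma$, contrary to strict monotonicity.

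**Remark 3.** Up to diagonal scaling, the off-diagonal patterns (2) and the directed rings also appear in the classification by Huang & Oeding (2017) of matrices whose principal minors depend only on their order.

## 4 Identifiability of the feedback and the network

We now compare two local models of arbitrary rank with the same stability region. By Proposition 1(i), they share $\Sigma$ and the intervals $I_i$. The increasing homeomorphisms $\varphi_i=\tilde T_i\circ T_i^{-1}$, applied coordinatewise, map $T(\Sigma)$ into $\tilde Z$.

**Lemma 5.** *Let $n\ge3$ and $\mathcal D_\gamma(M)=\mathcal D_\gamma(\tilde M)$. Then $\varphi_i$ is analytic on $T_i(I_i)$, with $\varphi_i'>0$. If $S\varphi_i(\xi_i^*)\ne0$ for some $i$ and some $\xi^*\in T(\Sigma)$, then $Z$ is separable at $\xi^*$, with $q_j=|S\varphi_j|^{-1/2}$ for all $j$.*

*Proof.* The first step is the classical rigidity argument for hexagonal webs (Blaschke & Bol 1938). Fix $\xi^*\in T(\Sigma)$ and distinct $i,j,k$, and freeze the other coordinates. Dividing $\mathrm dP=0$ by $P_iP_jP_k$ gives, on this slice of $Z$,
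$$\frac{\mathrm d\xi_i}{\Delta_{jk}}+\frac{\mathrm d\xi_j}{\Delta_{ik}}+\frac{\mathrm d\xi_k}{\Delta_{ij}}=0 .$$
Each denominator is positive near $\xi^*$ and depends only on the variable in its numerator. Define the analytic coordinate $u_i=\int_{\xi_i^*}^{\xi_i}\mathrm ds/\Delta_{jk}(s)$, and likewise $u_j$ and $u_k$. The slice is then locally the plane $u_i+u_j+u_k=0$. The same holds for $\tilde Z$ at the image of $\xi^*$.

In these coordinates, $\varphi_i,\varphi_j,\varphi_k$ become continuous, strictly increasing functions $\psi_i,\psi_j,\psi_k$ that vanish at $0$ and satisfy
$$\psi_i(u)+\psi_j(v)+\psi_k(-u-v)=0$$
for small $u,v$. Setting $u=0$ or $v=0$ gives $\psi_i(u)=\psi_j(u)=-\psi_k(-u)$. Hence $\psi_i$ is locally additive, and therefore linear with positive slope. This proves the first claim.

Next, freeze all coordinates except $\xi_i$ and $\xi_j$. Since $P$ is multi-affine, this slice of $Z$ is locally the graph $\xi_j=m(\xi_i)$ of a Möbius map with $m'=-P_i/P_j$. The corresponding slice of $\tilde Z$ is the graph of a Möbius map $\tilde m$, and $\varphi_j\circ m=\tilde m\circ\varphi_i$. By (1),
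$$\frac{S\varphi_i(\xi_i)}{P_i(\xi)^2}=\frac{S\varphi_j(\xi_j)}{P_j(\xi)^2}\qquad\text{for all }\xi\in T(\Sigma).$$
Where this common value is nonzero, taking absolute values and square roots gives (5). ∎

Our sharpest statements assume that immunizing a single subpopulation does not give herd immunity:
$$\lambda(\mathbf 1-e_i)\ge\gamma,\qquad i=1,\dots,n.\tag{7}$$
This is a property of the stability region itself. Under (7), Proposition 1(ii) and the strict monotonicity of $\rho$ give $I_i=\{s\in(0,1):G_i(s)B_{ii}<\gamma\}$. This interval has the form $(0,\bar x_i)$, and $\bar x_i=1$ unless subpopulation $i$ can sustain the epidemic alone.

**Theorem 2.** *Let $M$ and $\tilde M$ be local models, with $\lambda(\mathbf 1)>\gamma$ and $B$ not circular.*

(i) *If $\mathcal D_\gamma(M)=\mathcal D_\gamma(\tilde M)$, then for every $i$ there is a Möbius map $m_i$ with $\tilde G_i=m_i\circ G_i$ on $I_i$.*

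(ii) *If (7) holds, then $\mathcal D_\gamma(M)=\mathcal D_\gamma(\tilde M)$ if and only if there is $c>\mathbf 0$ such that*
$$\tilde W\sim[c]W\qquad\text{and}\qquad\frac\gamma{\tilde G_i}-\tilde B_{ii}=c_i\Big(\frac\gamma{G_i}-B_{ii}\Big)\ \text{ on }I_i\text{ for all }i.\tag{8}$$

*Proof.* (i) By Lemmas 4 and 5, $S\varphi_i$ vanishes on the interval $T_i(I_i)$, so $\varphi_i$ is Möbius. Moreover, $T_i$ and $\tilde T_i$ are Möbius functions of $G_i$ and $\tilde G_i$.

(ii) Suppose the regions agree. By (7), $T_i(I_i)$ is a half-line, and $\varphi_i$ tends to $+\infty$ at $+\infty$. Being Möbius, it has the form $\varphi_i(s)=c_is+d_i$ with $c_i>0$. Proposition 1(v) and a comparison of leading coefficients give
$$\tilde P([c]\xi+d)=c_1\cdots c_n\,P(\xi).$$
Since $W$ and $\tilde W$ have zero diagonal, $P$ and $\tilde P$ have no monomials of degree $n-1$. This forces $d=\mathbf 0$, and the identity then says that $\tilde W\sim[c]W$.

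Conversely, assume (8). By continuity, $\tilde T_i=c_iT_i$ on $(0,\bar x_i]$. If $x_i>\bar x_i$ for some $i$, then $T_i(x_i)$ and $\tilde T_i(x_i)$ are both negative, so $x$ lies in neither region. Otherwise, on the support of $x$, the matrices $[\tilde T(x)]-\tilde W$ and $[c]([T(x)]-W)$ have the same principal minors. Proposition 1(iii) concludes the proof. ∎

**Remark 4.** The stability region does not determine the within-group contact rates. Under (7), keep $\tilde W=W$ and choose any $\tilde B_{ii}>0$. Then (8) holds with $c=\mathbf 1$ and
$$\tilde g_i=\frac{\gamma g_i}{\gamma+(\tilde B_{ii}-B_{ii})G_i}\qquad\text{on }[0,\bar x_i].$$
Fewer within-group contacts are offset by more caution, and more such contacts by fatigue. The ambiguity can be larger for circular matrices, since (6) is not of Möbius type when $\theta\ne1$.

The contacts between subpopulations are far more rigid. A *cut* of $B$ is a set $K$ with $2\le|K|\le n-2$ such that $B_{KK^c}$ and $B_{K^cK}$ have rank at most one. Loewy (1986) proved that if $n\geq4$, $C$ is irreducible and has no cut, and $\tilde C\sim C$, then $\tilde C$ is diagonally similar to $C$ or to $C^T$.

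**Corollary 2.** *Let $n\ge4$, and let $M$ and $\tilde M$ be local models with the same stability region, satisfying (7). If $B$ has no cut, then $\tilde W=[u]W[v]$ or $\tilde W=[u]W^T[v]$ for some $u,v>\mathbf 0$. If $B$ lies outside a Lebesgue-null set depending only on $n$, then $\operatorname{rank}\tilde B\ge n-\sqrt n$.*

*Proof.* A matrix with no cut is not circular, since an arc with two nodes would be a cut. Apply Theorem 2(ii), then Loewy's theorem with $C=[c]W$, and take absolute values of the entries. This gives the first claim. It follows that $\tilde B$ has the rank of $W+[d]$ for some $d\in\mathbb R^n$.

Matrices of rank at most $r$ form an algebraic set of dimension $n^2-(n-r)^2$. If $r<n-\sqrt n$, this is less than $n^2-n$, so their off-diagonal parts form a null set. Matrices with a cut also form a null set. ∎

A second recovery rate removes the ambiguity of Remark 4, even for circular matrices. Changing $\gamma$ has the same effect on stability as scaling $A$. The next result therefore also covers two strains that differ only in transmissibility and elicit the same behavior. We write $I_i(\gamma)$ to show the dependence on $\gamma$.

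**Theorem 3.** *Let $n\ge3$ and $0<\gamma_1<\gamma_2$. Let $M$ and $\tilde M$ be local models, where $M$ satisfies (7) with $\gamma=\gamma_2$. Their stability regions agree for both $\gamma_1$ and $\gamma_2$ if and only if there is $c>\mathbf 0$ such that*
$$\tilde B\sim[c]B\qquad\text{and}\qquad\tilde g_i=g_i/c_i\ \text{ on }I_i(\gamma_2)\text{ for all }i.\tag{9}$$
*In that case, the regions agree for every $\gamma\le\gamma_2$.*

*Proof.* Condition (9) implies (8) for every $\gamma\le\gamma_2$, and the converse part of Theorem 2(ii) did not use non-circularity. This proves sufficiency and the last claim.

Suppose the regions agree for both rates. Fix $i$ and put $\phi=\tilde G_i\circ G_i^{-1}$, which does not depend on $\gamma$. The intervals $J'=G_i(I_i(\gamma_1))$ and $J=G_i(I_i(\gamma_2))$ have left endpoint $0$, and $J'\subseteq J$. By Lemma 5, $\phi$ is analytic on $J$ with $\phi'>0$. For either rate, (1) gives, on the corresponding interval,
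$$S\phi(s)=\gamma^2s^{-4}\,S\varphi_i(\gamma/s-B_{ii}).\tag{10}$$
Moreover,
$$\lim_{s\to0}\phi(s)/s=\tilde g_i(0)/g_i(0)\in(0,\infty).\tag{11}$$

We claim that $\phi$ is Möbius. If not, then by analyticity $S\phi$ is nonzero somewhere in $J'$. For each of the two rates, Lemmas 5 and 3 show that $|S\varphi_i|^{-1/2}$ equals, on some interval, a polynomial $q_i$ of degree at most two with $\Delta_{jk}=q_i(\xi_i)R$. Since $\Delta_{jk}$ depends only on $W$, the two rates give the same $q_i$ up to a constant factor. Put
$$p(w)=w^2q_i(1/w-B_{ii}),$$
a nonzero polynomial of degree at most two.

By (10), for each rate, $S\phi(s)\,p(s/\gamma)^2$ is a nonzero constant on some interval, and hence on all of $J$. Thus $p(s/\gamma_1)^2$ and $p(s/\gamma_2)^2$ are proportional. The finite set of complex roots of $p$ is then invariant under multiplication by $\gamma_2/\gamma_1$, so $p$ is a monomial. We obtain
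$$S\phi(s)=\kappa s^{-2d},\qquad\kappa\ne0,\quad d\in\{0,1,2\}.$$
Exchanging the two models gives $S(\phi^{-1})(s)=\tilde\kappa s^{-2\tilde d}$ on $\phi(J)$. Applying (1) to $\phi^{-1}\circ\phi$ yields
$$\phi'(s)=C\,\phi(s)^{\tilde d}s^{-d},\qquad C>0 .$$
If $\tilde d\neq d$, then (11) makes $\phi'$ tend to $0$ or $\infty$ as $s\to0$, which is incompatible with (11). So $\tilde d=d$, and there are three cases.

- If $d=0$, then $\phi$ is linear.
- If $d=1$, then $\phi=C's^C$, and (11) forces $C=1$.
- If $d=2$, then $1/\phi=C/s+C'$.

In each case $\phi$ is Möbius, a contradiction. This proves the claim.

All the maps $\varphi_i$ are now Möbius for both rates. The proof of Theorem 2(ii) therefore gives (8) for $\gamma_k$, with a vector $c^{(k)}$, for $k=1,2$. In particular,
$$\frac1{\tilde G_i}=\frac{c_i^{(k)}}{G_i}+\frac{\tilde B_{ii}-c_i^{(k)}B_{ii}}{\gamma_k}\qquad\text{on }I_i(\gamma_k).$$
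Compare these identities on $I_i(\gamma_1)$. Since $G_i$ is not constant, $c^{(1)}=c^{(2)}=:c$. Since $\gamma_1\ne\gamma_2$, it follows that $\tilde B_{ii}=c_iB_{ii}$. Together with $\tilde W\sim[c]W$, this gives (9). ∎

**Example 3.** Theorem 3 fails for $n=2$. Take $B=\tilde B=\mathbf 1\mathbf 1^T$, $G_i(s)=s$ and $\tilde G_i(s)=s+\frac1{30}\sin8\pi s$. For $\gamma\in\{\frac14,\frac12\}$ we have $\tilde G_i(s)+\tilde G_i(\gamma-s)=\gamma$. Both regions therefore equal $\{x_1+x_2<\gamma\}$.

It also fails without (7). Let $B$ be the directed three-node ring with unit weights and no loops, and let $g\equiv\mathbf 1$, so that $\lambda(x)=(x_1x_2x_3)^{1/3}$. Choose $\gamma_1<\gamma_2<1$ close to $1$, and let $\Lambda(s)=\alpha+\beta\log s$ fix both values. Then $\Lambda$ is positive and increasing on $[\gamma_1^3,1]$. Any local model with $\tilde B=\mathbf 1\mathbf 1^T$ and $\tilde G_i=\Lambda/3$ on this interval has the same two stability regions as the ring.

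## 5 Conclusion

With two or three subpopulations, local feedback on a rank-1 matrix can reproduce the stability region of any irreducible network, away from the faces $x_i=0$. From four subpopulations on, this is possible only for circular networks. On all others, the region fixes the feedback along the threshold up to Möbius maps. Under condition (7), what remains undetermined there is a scaling, the equivalence $\sim$, and an explicit trade between within-group contacts and behavior. A second recovery rate removes that trade.

These results assume exact knowledge of the stability region. Recovery from finitely many noisy observations remains open. So does the case of feedbacks that depend on a population-wide signal as well as on the local state.

## Appendix A. Proof of Proposition 1

Since $W$ is irreducible, $\mu(\xi)$ is a simple eigenvalue of $W-[\xi]$, and all other eigenvalues have smaller real part. It has positive right and left eigenvectors $u,v$, normalized by $v^Tu=1$. Hence $\mu$ is analytic, with $\partial_i\mu=-u_iv_i<0$.

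(i) Let $w>\mathbf 0$ be the Perron vector of $[s]B$. Then $(W-[\xi])w=(\rho([s]B)-\gamma)[s]^{-1}w$, and multiplying by $v^T$ gives the first claim. The others follow because $\mu$ is continuous and strictly decreasing in each variable, $T$ is a homeomorphism of $(0,1)^n$ onto an open set, and $\lambda(\mathbf 0)<\gamma<\lambda(\mathbf 1)$.

(ii) For $x\in(0,1)^n$, irreducibility gives
$$G_i(x_i)B_{ii}=\lambda(x_ie_i)<\lambda(x)<\lambda(x_ie_i+\mathbf 1-e_i).$$
This proves one inclusion. The other follows from the intermediate value theorem on the segment from $se_i$ to $se_i+\mathbf 1-e_i$.

(iii) We have $\lambda(x)<\gamma$ exactly when all principal minors of $\gamma[\mathbf 1]-[G(x)]B$ are positive. Row $i$ of this matrix is $\gamma e_i^T$ if $x_i=0$. Otherwise, it is $G_i(x_i)$ times row $i$ of $[T(x)]-W$.

(iv) Write $P=-\mu E$, where $E$ is the product of the remaining eigenvalues of $[\xi]-W$. Near $Z$, these have positive real part, so $E$ is continuous and positive. On $Z$, we get $P_i=u_iv_iE>0$.

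(v) Suppose $P$ were a product of two nonconstant polynomials. They would involve disjoint sets of variables. At a point of $Z$ one factor vanishes, so $P_j=0$ there for any variable $\xi_j$ of the other factor. This contradicts (iv), so $P$ is irreducible.

Let $Q$ be multi-affine and vanish on a nonempty relatively open subset of $Z$. The polynomial $P_1Q-P\,\partial_1Q$ vanishes there too and does not involve $\xi_1$. By (iv), it is identically zero. Since $P$ does not divide $P_1$, it divides $Q$. The quotient is constant because $P$ has degree one in every variable.

(vi) Write $P=\alpha\xi_j\xi_k+\beta\xi_j+\beta'\xi_k+\delta$, with coefficients multi-affine in the other variables. Then $\Delta_{jk}=\beta\beta'-\alpha\delta$. The last claim follows from (iv). ∎
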